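\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\trans}{\intercal}
\newcommand{\AND}{\quad\text{and}\quad}
\newcommand{\mydet}[1]{\det\left[#1\right]}

\title{Finite free convolutions from non-random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We construct a finite analogue of Voiculescu's free product.
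For all $n$ and $m$ there are orthogonal matrices $U_1,\dots,U_m$ (of a larger size) and a unit vector $v$ such that, for \emph{all} $n\times n$ Hermitian matrices $A_1,\dots,A_m$, the spectral measure of $\sum_j U_j(A_j\otimes I)U_j^\trans$ at $v$ is exactly the root distribution of the finite free additive convolution of their characteristic polynomials.
In the same state, a product of two of the summands has the moments of the finite free multiplicative convolution.
For the convolution of singular values we obtain a similar model, with contractive linear maps in place of rotations.
For generalized singular values we show that no model exists in general: there is a convolution of two matrices with $36$ blocks that is not modeled by matrices of any size, and no power of which has a monic Hermitian determinantal representation.
\end{abstract}

\section{Introduction}

Write $\MM_{n,n'}$ for the real $n\times n'$ matrices and $p_A(x)=\mydet{xI-A}$.
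Let $p$ be a polynomial of degree $n$, let $L$ be a Hermitian matrix of any size, and let $v$ be a unit vector.
We say that $L$ \emph{models $p$ at $v$} if the spectral measure of $L$ at $v$ is the uniform distribution on the roots of $p$ (with multiplicity), that is, if
\begin{equation}\label{eq:model}
v^*(xI-L)^{-1}v=\frac{p'(x)}{n\,p(x)}.
\end{equation}
The convolutions of finite free probability are averages of characteristic polynomials over random rotations.
We ask whether the averaging can be removed:
\begin{description}
\item[1. Hermitian Eigenvalues:] Are there fixed orthogonal matrices $U_1,\dots,U_m$ and a fixed $v$ such that
\[
U_1(A_1\otimes I)U_1^\trans+\dots+U_m(A_m\otimes I)U_m^\trans
\]
models $p_{A_1}\boxplus\dots\boxplus p_{A_m}$ at $v$, for all $n\times n$ Hermitian $A_1,\dots,A_m$?
\item[2. Singular Values:] Is there a matrix $W$, depending linearly on $A_1,\dots,A_m\in\MM_{n,n'}$, such that $WW^\trans$ models their rectangular convolution at a fixed $v$?
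\item[3. Generalized Singular Values:] If $p(x,y_1,\dots,y_r)$ is the convolution of two matrices with $r$ blocks, are there matrices $W_1,\dots,W_r$ and a vector $v$ such that $-\sum_i y_iW_i^*W_i$ models $p(\cdot,y)$ at $v$ for all real $y$?
\end{description}

These questions come from the closing section of Marcus's paper \cite{ffpp}, which studies one point process for each of the three decompositions.
He asks there for non-random matrices that behave as the convolutions do, and whether the convolutions keep a determinantal representation once there are too many variables for the Helton--Vinnikov theorem \cite{hv}.
At the original size they do not.
The polynomials $x^2-y_1^2-y_2^2$ and $x^2-y_3^2-y_4^2$ are $2\times2$ determinants, but their convolution $x^2-y_1^2-\dots-y_4^2$ is a quadratic form of rank five and so is not one.
Hence the size must be allowed to grow.

Our main result is that the answer to \textbf{1.} is yes for all $n$ and $m$ (Theorem~\ref{thm:main}).
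The $U_j$ and $v$ are chosen once, before the $A_j$, and the same choice produces the moments of the multiplicative convolution of any two of the inputs.
So there is a state on the free product of $m$ copies of the $n\times n$ matrices in which sums, and products of two factors, obey finite free probability exactly.
The large matrix may have further eigenvalues, but they are invisible from $v$.
For $n,m\ge2$ the vector cannot be replaced by the normalized trace (Remark~\ref{rem:trace}).
We state the theorem in Section~\ref{sec:herm} and build the tool behind it in Section~\ref{sec:tool}.

The answer to \textbf{2.} is also yes (Section~\ref{sec:sing}), though there we obtain contractive linear maps and not rotations.
The answer to \textbf{3.} is no when $r=36$ (Section~\ref{sec:gsv}).
We list what remains open in Section~\ref{sec:conclusion}.

\subsection{Conventions}

All spaces are finite dimensional.
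We write $e_r$ for the elementary symmetric polynomials and $[t^d]$ for the coefficient of $t^d$.
For a set $T$, we shorten $T\setminus\{a\}$ to $T-a$.
The letters $Q,Q_j,R_j$ denote independent, uniformly random signed permutation matrices of the appropriate sizes.

\subsection{Some Finite Free Probability}

We use the following definitions and formulas.

\subsubsection{Additive and Multiplicative Convolutions}
For $n\times n$ matrices, put
\[
P(A_1,\dots,A_m)=\E\,\mydet{Q_1A_1Q_1^\trans+\dots+Q_mA_mQ_m^\trans}.
\]
The additive and multiplicative convolutions are
\[
(p_{A_1}\boxplus\dots\boxplus p_{A_m})(x)=P(xI-A_1,-A_2,\dots,-A_m)
\AND
(p_A\boxtimes p_B)(x)=\E\,\mydet{xI-AQBQ^\trans}.
\]
Both depend only on the characteristic polynomials, and linearly on each \cite{mss}.
If $p_{A_j}=F_j(\partial)x^n$, then the additive convolution is $F_1(\partial)\cdots F_m(\partial)x^n$ (\cite{mss}, see also \cite[Theorem 2.1]{ffpp}).
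Equivalently,
\begin{equation}\label{eq:P}
P(A_1,\dots,A_m)=n!\,[t^n]\prod_{j=1}^m\sum_{r=0}^n\frac{(n-r)!}{n!}\,e_r(A_j)\,t^r,
\end{equation}
where $e_r$ is evaluated at the eigenvalues.

\subsubsection{Rectangular Convolution}
For $A_1,\dots,A_m\in\MM_{n,n'}$ with $n\le n'$, the rectangular convolution is $p=\E\,p_{ZZ^\trans}$, where $Z=\sum_jQ_jA_jR_j$.
By \cite{lg} (see \cite[Theorem 3.1]{ffpp}),
\begin{equation}\label{eq:rect}
y^{n'-n}p(xy)=n!\,n'!\,[t^nt'^{n'}]\;e^{xt+yt'}\prod_{j=1}^m\sum_{r=0}^n(-1)^r\frac{(n-r)!\,(n'-r)!}{n!\,n'!}\,e_r(A_jA_j^\trans)\,(tt')^r .
\end{equation}

\subsubsection{Generalized Singular Value Convolution}
Let $M$ and $N$ have $k$ columns and be cut into blocks of rows $M_i,N_i\in\MM_{n_i,k}$ for $1\le i\le r$.
Their convolution is
\begin{equation}\label{eq:gsv}
p_{M,N}(x,y)=\E\,\mydet{xI+\sum_{i=1}^ry_i\,(M_i+R_iN_iQ)^\trans(M_i+R_iN_iQ)}.
\end{equation}
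The case $r=2$ was introduced in \cite{lg} and drives the main process of \cite{ffpp}.

\subsection{Some remarks}

In free probability, question \textbf{1.} is answered by the reduced free product and its vacuum vector \cite{voiculescu}.
Finite free convolutions are instead known as the $\beta\to\infty$ limits of random matrix operations \cite{gm}, a limit which comes with no matrices attached.
The closest earlier statement is that any \emph{two} symmetric matrices can be rotated into ``finite free position'' \cite{ff}.
That result needs no increase in size, but it rests on \cite{hv} and the rotation depends on the pair.
For the central limit alone, the Fock spaces of Bo\.zejko and Gu\c t\u a \cite{bg} with negative integer parameter have the root distributions of Hermite polynomials as vacuum laws.

A related line of work asks whether a hyperbolic polynomial divides a determinant with the same hyperbolicity cone.
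This is known for elementary symmetric polynomials \cite{branden_ek}, derivatives of the determinant \cite{kummer}, strictly hyperbolic polynomials \cite{kn} and mixed determinants \cite{sra}, and it fails in general \cite{openai}.
Our requirement is of a different kind.
We make no claim about cones, but we prescribe the spectral measure, and in \textbf{1.} we also prescribe the form of the matrix.

Several of our methods are borrowed.
Producing operators from an identity between Gram matrices is the lurking isometry argument \cite{agler}; such identities for symmetric multi-affine polynomials were studied by Knese \cite{knese}.
The weights in Section~\ref{sec:weights} are Jacobi analogues of Laguerre integrals of the kind studied by Even and Gillis \cite{eg}.
The recursion in Section~\ref{sec:sing} follows the pattern of Godsil's path tree \cite{godsil} and of \cite{branden_ek}.
The first hyperbolic polynomials with no determinantal power were found in \cite{branden_obs}, and the sum of squares test in Section~\ref{sec:gsv} is adapted from \cite{kpv}.

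\section{Hermitian eigenvalues}\label{sec:herm}

\begin{theorem}\label{thm:main}
For all $n,m\ge1$ there are an integer $D$, real orthogonal matrices $U_1,\dots,U_m$ of size $nD$, and a real unit vector $v$ with the following property.
Write $A^{[j]}=U_j(A\otimes I_D)U_j^\trans$.
Then for all $n\times n$ Hermitian matrices $A_1,\dots,A_m$:
\begin{enumerate}
\item[(a)] $A_1^{[1]}+\dots+A_m^{[m]}$ models $p_{A_1}\boxplus\dots\boxplus p_{A_m}$ at $v$;
\item[(b)] for $i\ne j$ and all $k\ge0$, the number $v^*\big(A_i^{[i]}A_j^{[j]}\big)^kv$ is the average of the $k$th powers of the roots of $p_{A_i}\boxtimes p_{A_j}$.
\end{enumerate}
\end{theorem}

The main tool is a version for diagonal matrices, which we prove in Section~\ref{sec:tool}.
Let $J$ be the union of disjoint sets $J_1,\dots,J_m$ of size $n$.
For $x\in\R^J$, let $P(x)$ be the value of \eqref{eq:P} when $A_j$ has eigenvalues $(x_a)_{a\in J_j}$.

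\begin{theorem}\label{thm:proj}
There are a Euclidean space $\HH$, a unit vector $v_0\in\HH$ and orthogonal projections $(E_a)_{a\in J}$, with $\sum_{a\in J_j}E_a=I$ for each $j$, such that $L(x)=\sum_{a\in J}x_aE_a$ satisfies
\begin{equation}\label{eq:proj}
v_0^\trans E_aL(x)^{-1}v_0=\frac{\partial_aP(x)}{n\,P(x)}\qquad(a\in J)
\end{equation}
whenever $L(x)$ is invertible and $P(x)\neq0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on $\HH\otimes\bigotimes_{a\in J}\R^n$ and its complexification.
Let $A^{(a)}$ denote $A$ acting on the factor $a$, and set
\[
A^{[j]}=\sum_{a\in J_j}E_a\otimes A^{(a)}.
\]
The ranges of these $E_a$ form an orthogonal decomposition of $\HH$.
So, after reordering tensor factors on each piece, $A^{[j]}=U_j(A\otimes I)U_j^\trans$ for a fixed orthogonal $U_j$.
Let $\epsilon_j$ be a unit antisymmetric tensor in $\bigotimes_{a\in J_j}\R^n$, let $\epsilon=\epsilon_1\otimes\dots\otimes\epsilon_m$, and put $v=v_0\otimes\epsilon$.

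Let $X_1,\dots,X_m,Z$ be Hermitian, with $Z$ commuting with $X_1$.
Choose an orthonormal eigenbasis for each $X_j$, the first being an eigenbasis of $Z$ as well.
A unitary change of basis multiplies $\epsilon_j$ by a phase.
Hence $\epsilon$ is a unit combination of orthonormal product vectors $u$, in each of which the factors in $J_j$ carry the $n$ eigenvectors of $X_j$ in some order.
The subspace $\HH\otimes u$ is invariant under $\sum_jX_j^{[j]}$ and $Z^{[1]}$.
They act on it as $L(x)$ and $\sum_{a\in J_1}z_aE_a$, where $x$ and $z$ list the eigenvalues in that order.
Since $P$ is symmetric in each group of variables, \eqref{eq:proj} gives the same value for every $u$, and so
\begin{equation}\label{eq:master}
v^*Z^{[1]}\Big(\sum_jX_j^{[j]}\Big)^{-1}v
=\frac{\partial_\lambda P(X_1+\lambda Z,X_2,\dots,X_m)\big|_{\lambda=0}}{n\,P(X_1,\dots,X_m)}
\end{equation}
whenever both sides are defined.

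Taking $Z=I$, $X_1=xI-A_1$ and $X_j=-A_j$ for $j\ge2$, with $x$ large, gives (a).
For (b), formula \eqref{eq:master} holds with any index in place of $1$, so we may assume $(i,j)=(1,2)$.
By continuity we may also assume that $A_1$ is invertible.
Take $Z=A_1^{-1}$, $X_1=xA_1^{-1}$, $X_2=-A_2$ and all other $X_j=0$.
The polynomial $q=p_{A_1}\boxtimes p_{A_2}$ equals $\mydet{A_1}P(xA_1^{-1},-A_2,0,\dots,0)$, so \eqref{eq:master} reads
\[
v^*\big(xI-A_2^{[2]}A_1^{[1]}\big)^{-1}v=\frac{q'(x)}{n\,q(x)}.
\]
Expanding at $x=\infty$ and taking adjoints gives (b), since $q$ has real coefficients.
\end{proof}

Because the model is linear in the $A_j$, it applies to any number of variables.

\begin{corollary}\label{cor:det}
Let $A_1(y),\dots,A_m(y)$ be $n\times n$ Hermitian matrices depending linearly on $y\in\R^r$, and let $q(\cdot,y)=p_{A_1(y)}\boxplus\dots\boxplus p_{A_m(y)}$.
Then there are Hermitian $L_1,\dots,L_r$ and a unit vector $v$ such that $\sum_iy_iL_i$ models $q(\cdot,y)$ at $v$ for all $y$.
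Moreover $q$ divides $\mydet{xI-\sum_iy_iL_i}$.
\end{corollary}
\begin{proof}
Take $\sum_iy_iL_i=\sum_jA_j(y)^{[j]}$.
For the last claim, divide $\mydet{xI-\sum_jA_j^{[j]}}$ by the monic polynomial $p_{A_1}\boxplus\dots\boxplus p_{A_m}$, treating the entries of the $A_j$ as variables.
By Theorem~\ref{thm:main}, the remainder vanishes whenever the convolution has simple roots.
This happens on a nonempty open set (let $A_1$ have simple eigenvalues and the other $A_j$ be small), so the remainder is zero.
\end{proof}

For example, let $G$ be a symmetric matrix with $p_G=e^{-\partial^2}x^n$, let $B_1,\dots,B_r$ be Hermitian, and take $m=r+1$.
Then
\[
\sum_{i=1}^ry_i\big(B_i^{[r+1]}+\sqrt\theta\,G^{[i]}\big)
\quad\text{models}\quad
e^{-\theta|y|^2\partial_x^2}\,\mydet{xI-\sum_iy_iB_i}
\]
at $v$, for all $y$ and all $\theta\ge0$.
For $r=1$ this is the Hermite process of \cite{ffpp}.
A single non-random matrix plays the part of the noise for every starting point.

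\begin{remark}\label{rem:trace}
For $n,m\ge2$, Theorem~\ref{thm:main}(a) cannot hold with the normalized trace $\mathrm{tr}$ in place of $v$.
Let $A,B$ be complex rank one projections, and put $\mathbf A=A^{[1]}$ and $\mathbf B=B^{[2]}$.
The nonzero roots of $p_A\boxplus p_B$ are $1\pm n^{-1/2}$.
The second and fourth moments would then give $\mathrm{tr}(\mathbf{AB})=n^{-2}$ and $\mathrm{tr}(\mathbf{ABAB})=n^{-3}$, so that $\mathrm{tr}\big((\mathbf{BAB}-\mathbf B/n)^2\big)=0$.
Thus $\mathbf B(\mathbf A-I/n)\mathbf B=0$ for every such $B$.
By polarization $\mathbf A=I/n$, which is not a projection.
\end{remark}

\section{A tool for Hermitian eigenvalues}\label{sec:tool}

To prove Theorem~\ref{thm:proj}, we write down a vector of polynomials $f(x)$ that is to be proportional to $L(x)^{-1}v_0$, together with its intended images $f_j(x)$ under the $m$ summands of $L(x)$.
The summands exist once certain Gram matrices agree, and the $f_j(x)$ must cancel in every direction other than $v_0$.
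Both conditions come down to the existence of a system of nonnegative weights, which we construct first.

\subsection{The weights}\label{sec:weights}

Let $y=z-1$ and $\vartheta=z\frac{d}{dz}$, and let primes denote $\frac d{dz}$.
Put $\psi_0=\frac1{n+1}$ and $\chi_0=0$, and for $1\le k\le n$ put
\[
\psi_k=\sum_{r\ge1}(-1)^{k-r}\binom{k-1}{r-1}\binom{n-k}{r-1}\frac{y^r}{r}
\AND
\chi_k=\sum_{r\ge0}(-1)^{k-1-r}\binom{k-1}{r}\binom{n+1-k}{r}y^r.
\]
These are Jacobi polynomials, of degree at most $k$ and $k-1$.
We also need
\[
\eta_k=\psi_k'-\chi_k
\AND
F_{k,l}=z\,\psi_k'\psi_l'-\chi_k\chi_l .
\]
Note that $\eta_0=0$ and $F_{k,0}=0$.
For $k\ge1$, Pascal's rule gives $[y^r]\eta_k=(-1)^{k-r}\binom{k-1}{r}\binom{n-k}{r-1}$, so both $\psi_k$ and $\eta_k$ vanish at $z=1$.

\begin{lemma}\label{lem:jacobi}
Whenever all subscripts lie between $0$ and $n$,
\begin{align}
\vartheta\psi_k&=k\psi_k+\chi_k,\label{eq:j1}\\
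\vartheta\psi_k&=(n+1-k)\psi_k-\chi_{k+1},\label{eq:j2}\\
(n-k)\psi_{k+1}'+k\psi_k'&=(n-2k)\chi_{k+1},\label{eq:j3}\\
(\vartheta-n)\eta_k&=(k-1)\chi_k,\label{eq:j4}
\end{align}
and
\begin{equation}\label{eq:j5}
k(n-l)F_{k,l+1}=l(n-k)F_{k+1,l}+k\big(nk-(n+1)l\big)\psi_k\chi_{l+1}+l\big((n+1)k-nl\big)\chi_{k+1}\psi_l .
\end{equation}
\end{lemma}
\begin{proof}
The first four identities are clear for $k=0$, so let $k\ge1$.
Put $c_r=[y^r]\psi_k$, so that $[y^r]\vartheta\psi_k=(r+1)c_{r+1}+rc_r$.
We have
\begin{gather*}
(r+1)c_{r+1}=-(-1)^{k-r}\binom{k-1}{r}\binom{n-k}{r},\qquad
(k-r)c_r=(-1)^{k-r}\binom{k-1}{r}\binom{n-k}{r-1},\\
(n+1-k-r)c_r=(-1)^{k-r}\binom{k-1}{r-1}\binom{n-k}{r},
\end{gather*}
and \eqref{eq:j1} and \eqref{eq:j2} follow from Pascal's rule.
The coefficient of $y^r$ on the left of \eqref{eq:j3} is $(-1)^{k-r}\binom kr\binom{n-k}r\big((n-k-r)-(k-r)\big)$, as required.
The coefficient on the left of \eqref{eq:j4} is
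\[
(-1)^{k-1-r}\binom{k-1}{r}\left((k-1-r)\binom{n-k}{r}+(n-r)\binom{n-k}{r-1}\right),
\]
and the last factor is $(k-1)\binom{n+1-k}{r}$ because $r\binom{n-k}r=(n+1-k-r)\binom{n-k}{r-1}$.

For \eqref{eq:j5}, apply \eqref{eq:j3} and \eqref{eq:j1}, and then \eqref{eq:j2}:
\begin{align*}
(n-k)F_{k+1,l}&=\big((n-2k)\chi_{k+1}-k\psi_k'\big)\vartheta\psi_l-(n-k)\chi_{k+1}(\vartheta-l)\psi_l\\
&=k\big(\chi_{k+1}\chi_{l+1}-z\psi_k'\psi_l'\big)+\big(nl-(n+1)k\big)\chi_{k+1}\psi_l .
\end{align*}
The first bracket in the last line is symmetric in $k$ and $l$.
Eliminating it between this identity and the one with $k$ and $l$ exchanged gives \eqref{eq:j5}.
\end{proof}

For a vector $\bk=(k_1,\dots,k_m)$ of nonnegative integers with sum $K\le n$, write
\[
d=n-K,\qquad \nu_j=n+1-2k_j,\qquad \delta_j=\nu_j-d=K+1-2k_j,
\]
and let $\be_j$ be the $j$th unit vector.
For a polynomial $u$ of degree less than $n$, let $\II[u]=\int_1^\infty u(z)z^{-n-1}\,dz$.
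Then
\begin{equation}\label{eq:parts}
\II[(\vartheta-n)u]=-u(1).
\end{equation}
Our weights are
\[
w(\bk)=\II\Big[\prod_l\psi_{k_l}\Big],\qquad
w_j(\bk)=\II\Big[\chi_{k_j}\prod_{l\ne j}\psi_{k_l}\Big],\qquad
w_{ij}(\bk)=\II\Big[F_{k_i,k_j}\prod_{l\ne i,j}\psi_{k_l}\Big]\quad(i\ne j).
\]
The first is defined for $K\le n-1$ and the other two for $K\le n$.
Clearly $w(\mathbf 0)>0$, $w_{ij}=w_{ji}$, and $w_j(\bk)=0$ when $k_j=0$.

\begin{lemma}\label{lem:weights}
The weights satisfy:
\begin{enumerate}
\item[(a)] $w_j(\bk)+w_j(\bk+\be_j)=\nu_j\,w(\bk)$ for $K\le n-1$;
\item[(b)] $\sum_jw_j(\bk)=d\,w(\bk)$ for $1\le K\le n-1$;
\item[(c)] $\sum_{i\ne j}w_{ij}(\bk)=\delta_j\,w_j(\bk)$;
\item[(d)] $w_j(\bk)\ge0$, and $w_j(\bk)=0$ unless $\delta_j\ge0$ and $\delta_i\ge1$ for all $i\ne j$;
\item[(e)] $w_{ij}(\bk)\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:j1} and \eqref{eq:j2}.
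Part (b) follows from \eqref{eq:j1} and \eqref{eq:parts}, applied to $u=\prod_l\psi_{k_l}$.

For (c), let $k=k_j$ and $\Omega=\prod_{l\ne j}\psi_{k_l}$.
By \eqref{eq:j1} we have $F_{l,k}=\eta_k\vartheta\psi_l+l\chi_k\psi_l$.
So the left side of (c) is $\II$ applied to
\[
\eta_k\,\vartheta\Omega+(K-k)\chi_k\Omega=(\vartheta-n)(\eta_k\Omega)+\delta_j\,\chi_k\Omega,
\]
where we used \eqref{eq:j4}.
The polynomial $\eta_k\Omega$ has degree less than $n$ and vanishes at $1$, so \eqref{eq:parts} gives (c).

We prove (d) by induction on $K$.
For $K\le1$ the only nonzero values are $w_j(\be_j)=(n+1)w(\mathbf 0)$, where $\delta_j=0$ and $\delta_i=2$.
For $1\le K\le n-1$, parts (a) and (b) give
\[
d\,w_j(\bk+\be_j)=(d+\delta_j)\sum_{i\ne j}w_i(\bk)+\delta_j\,w_j(\bk).
\]
If any term on the right is nonzero, then by induction $\delta_j\ge1$ and $\delta_i\ge0$ for all $i$.
So the right side is nonnegative.
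Passing from $\bk$ to $\bk+\be_j$ lowers $\delta_j$ by one and raises the other $\delta_i$ by one, which gives the vanishing claim.

We prove (e) by induction on $\min(k_i,k_j)$.
If this is zero, then $w_{ij}=0$.
Otherwise we may write $(k_i,k_j)=(k,l+1)$ with $l+1\le k\le n-1$.
Then $k(n-l)>0$, and the three coefficients on the right of \eqref{eq:j5} are nonnegative.
So $w_{ij}(\bk)$ is a nonnegative combination of $w_{ij}(\bk+\be_i-\be_j)$, $w_j(\bk)$ and $w_i(\bk+\be_i-\be_j)$.
\end{proof}

We use the weights through the following vectors.

\begin{corollary}\label{cor:vectors}
For each $\bk$ with $K\le n$ there are vectors $\zeta,\xi_1,\dots,\xi_m$ in a Euclidean space such that
\begin{enumerate}
\item[(i)] $|\xi_j|^2=\nu_jw_j(\bk)$;
\item[(ii)] $|\zeta|^2=w(\bk)$ and $\langle\zeta,\xi_j\rangle=w_j(\bk)$, if $K\le n-1$;
\item[(iii)] $\xi_1+\dots+\xi_m=d\,\zeta$, if $K\ge1$.
\end{enumerate}
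\end{corollary}
\begin{proof}
For $K=0$ take $\xi_j=0$ and any $\zeta$ of the right length.
Otherwise take orthonormal vectors $\varepsilon_j$ and $\varepsilon_{ij}$ ($i<j$), set $\varepsilon_{ji}=-\varepsilon_{ij}$, and let
\[
\xi_j=\sqrt{d\,w_j}\;\varepsilon_j+\sum_{i\ne j}\sqrt{w_{ij}}\;\varepsilon_{ij}
\AND
\zeta=\sum_j\sqrt{w_j/d}\;\varepsilon_j,
\]
with $\zeta=0$ when $d=0$.
The claims follow from Lemma~\ref{lem:weights}(b)--(e).
\end{proof}

\subsection{Polynomials indexed by matchings}

For $T\subseteq J_j$ with $|T|=N$, let
\[
\varphi_T(t)=\sum_{r=0}^N(N-r)!\,e_r(x_T)\,t^r .
\]
Fix an order on $J$.
A \emph{matching} $\mu$ is a set of at most $n$ disjoint pairs $\{a<b\}$, each contained in one of the sets $J_j$.
Let $k_j$ be the number of its pairs in $J_j$.
This defines $\bk,K,d,\nu_j,\delta_j$ for $\mu$, and the set $S_j$ of unmatched elements of $J_j$ has size $\nu_j-1$.
With $\Delta_\mu=\prod_{\{a<b\}\in\mu}(x_a-x_b)$, define
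\[
H_\mu=\Delta_\mu\,[t^d]\prod_j\varphi_{S_j},\qquad
g_\mu=\Delta_\mu\,[t^{d-1}]\prod_j\varphi_{S_j},\qquad
h_{\mu,j}=\sum_{a\in S_j}x_a\partial_aH_\mu .
\]
By \eqref{eq:P}, $H_\emptyset=(n!)^{m-1}P$.
When $d=0$ we have $g_\mu=h_{\mu,j}=0$.
Since $H_\mu$ is homogeneous of degree $d$ in the unmatched variables,
\begin{equation}\label{eq:euler}
\sum_jh_{\mu,j}=d\,H_\mu .
\end{equation}

\begin{lemma}\label{lem:match}
Let $\mu$ be a matching with $K\le n-1$.
If $\delta_j\ge1$, then $\sum_{a\in S_j}\partial_aH_\mu=g_\mu$.
If $\mu'$ is obtained by adding a pair $\{a<b\}\subseteq S_j$, then
\[
(\partial_a-\partial_b)H_\mu=-g_{\mu'}
\AND
(x_a\partial_a-x_b\partial_b)H_\mu=\nu_j(\mu')H_{\mu'}-h_{\mu',j}.
\]
\end{lemma}
\begin{proof}
Let $T=S_j$, $N=|T|$ and $T'=T-a-b$.
From $\sum_a\partial_ae_r=(N-r+1)e_{r-1}$ we get $\sum_a\partial_a\varphi_T\equiv t\varphi_T$ modulo $t^{N+1}$.
This gives the first claim, since $\delta_j\ge1$ means $d\le N$.
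Next,
\[
(\partial_a-\partial_b)e_r(x_T)=-(x_a-x_b)e_{r-2}(x_{T'}),\qquad
(x_a\partial_a-x_b\partial_b)e_r(x_T)=(x_a-x_b)e_{r-1}(x_{T'}),
\]
and therefore
\[
(\partial_a-\partial_b)\varphi_T=-(x_a-x_b)\,t^2\varphi_{T'},\qquad
(x_a\partial_a-x_b\partial_b)\varphi_T=(x_a-x_b)\,t\,(N-1-t\partial_t)\varphi_{T'}.
\]
The other two claims follow, because $\nu_j(\mu')=N-1$ and $t\partial_t\varphi_{T'}=\sum_{c\in T'}x_c\partial_c\varphi_{T'}$.
\end{proof}

\subsection{Returning to the projections}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Let $\Gamma(\bk)=\prod_jk_j!\,\nu_j$, which is positive for every matching.
For each matching take a separate copy of the space in Corollary~\ref{cor:vectors}, and let $\HH$ be their direct sum.
Define vectors in $\HH$ by
\[
f(x)=\bigoplus_\mu\sqrt{\Gamma(\bk)}\;g_\mu(x)\,\zeta
\AND
f_j(x)=\bigoplus_\mu\sqrt{\Gamma(\bk)}\;\big(h_{\mu,j}(x)\,\zeta-H_\mu(x)\,\xi_j\big).
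\]
By \eqref{eq:euler} and Corollary~\ref{cor:vectors}(iii), every component of $\sum_jf_j$ vanishes except the one with $\mu=\emptyset$.
So there are a unit vector $v_0$ and a constant $c>0$ with
\begin{equation}\label{eq:sum}
f_1(x)+\dots+f_m(x)=c\,P(x)\,v_0 .
\end{equation}

Now fix $j$.
Let $\HH_j$ have an orthonormal basis indexed by the pairs $(\mu,a)$ with $K\le n-1$ and $a\in S_j$.
Let $X_j(x)$ be the diagonal operator with entry $x_a$ at $(\mu,a)$.
Put $\rho(\bk)=\Gamma(\bk)\,w_j(\bk+\be_j)/\nu_j\ge0$, and let $G_j(x)\in\HH_j$ have coordinates
\[
G_j(x)_{\mu,a}=\sqrt{|S_j|\,\rho(\bk)}\;\partial_aH_\mu(x).
\]
We claim that
\begin{equation}\label{eq:iso}
G_j(x)\mapsto f(x),\qquad X_j(x)G_j(x)\mapsto f_j(x)\qquad(x\in\R^J)
\end{equation}
extends to a linear isometry on the span of these vectors.

To see this, take a finite combination $\Xi=\sum_p\big(\alpha_pG_j(x^p)+\beta_pX_j(x^p)G_j(x^p)\big)$ over points $x^p\in\R^J$, and set
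\[
Y_\mu=\sum_p\big(\alpha_p\,g_\mu(x^p)+\beta_p\,h_{\mu,j}(x^p)\big)
\AND
Z_\mu=\sum_p\beta_p\,H_\mu(x^p).
\]
For each $\mu$, apply the identity $|S_j|\sum_au_a^2=(\sum_au_a)^2+\sum_{a<b}(u_a-u_b)^2$ to the coordinates $(\mu,a)$ of $\Xi$.
If $\rho(\bk)\ne0$, then $\delta_j\ge1$ by Lemma~\ref{lem:weights}(d), so Lemma~\ref{lem:match} evaluates both the sum and the differences:
\[
|\Xi|^2=\sum_{\mu:\,K\le n-1}\rho(\bk)\Big(Y_\mu^2+\sum_{\mu'}\big(Y_{\mu'}-\nu_j(\mu')Z_{\mu'}\big)^2\Big),
\]
where $\mu'$ runs over the matchings obtained by adding one pair from $S_j$.
A matching of type $\bk$ occurs as $\mu'$ exactly $k_j$ times, and $k_j\,\rho(\bk-\be_j)=\Gamma(\bk)\,w_j(\bk)/\nu_j$.
Regrouping, and then using Lemma~\ref{lem:weights}(a) and Corollary~\ref{cor:vectors},
\begin{align*}
|\Xi|^2&=\sum_\mu\frac{\Gamma(\bk)}{\nu_j}\Big(w_j(\bk+\be_j)\,Y_\mu^2+w_j(\bk)\,(Y_\mu-\nu_jZ_\mu)^2\Big)\\
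&=\sum_\mu\Gamma(\bk)\Big(w(\bk)\,Y_\mu^2-2w_j(\bk)\,Y_\mu Z_\mu+\nu_jw_j(\bk)\,Z_\mu^2\Big)
=\sum_\mu\Gamma(\bk)\,\big|Y_\mu\zeta-Z_\mu\xi_j\big|^2 .
\end{align*}
(When $K=n$ we have $Y_\mu=0$, and the terms with a factor $Y_\mu$ are read as zero.)
The last expression is $\big|\sum_p\big(\alpha_pf(x^p)+\beta_pf_j(x^p)\big)\big|^2$, which proves the claim.

Enlarge $\HH,\HH_1,\dots,\HH_m$ to a common dimension, letting $X_j(x)$ act on the new basis vectors of $\HH_j$ as $x_a$ for some fixed $a\in J_j$.
Then \eqref{eq:iso} extends to an orthogonal map $V_j:\HH_j\to\HH$.
Define the projections $E_a$ by $V_jX_j(x)V_j^\trans=\sum_{a\in J_j}x_aE_a$.
This operator sends $f(x)$ to $f_j(x)$, so \eqref{eq:sum} becomes
\begin{equation}\label{eq:Lf}
L(x)f(x)=c\,P(x)\,v_0 .
\end{equation}

It remains to compute $v_0^\trans E_af(x)$ for $a\in J_j$.
Let $x^0$ be the indicator vector of $J_j$.
Then $L(x^0)=I$ and $P(x^0)=1$, so $c\,v_0=f(x^0)=V_jG_j(x^0)$.
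Since $\Delta_\mu(x^0)=0$ for $\mu\ne\emptyset$, the vector $G_j(x^0)$ is supported on the coordinates $(\emptyset,a)$, and by symmetry it is constant on them.
Hence $v_0^\trans E_af(x)$ is $\partial_aP(x)$ times a constant that depends only on $j$.
By \eqref{eq:Lf}, this says $v_0^\trans E_aL(x)^{-1}v_0=c_j\,\partial_aP/P$.
Summing over $a\in J_j$ at $x=x^0$ gives $1=nc_j$.
\end{proof}

\section{Singular Values}\label{sec:sing}

\begin{theorem}\label{thm:sing}
For all $n\le n'$ and all $m$, there are linear maps $\Phi_1,\dots,\Phi_m$ from $\MM_{n,n'}$ to the real symmetric matrices of some size, with $\|\Phi_j(A)\|\le\|A\|$ in operator norm, and a unit vector $v$, such that
\[
\big(\Phi_1(A_1)+\dots+\Phi_m(A_m)\big)^2
\]
models the rectangular convolution of $A_1,\dots,A_m$ at $v$, for all $A_1,\dots,A_m\in\MM_{n,n'}$.
\end{theorem}

We again start with diagonal inputs, with singular values $(s_a)_{a\in J}$.
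This time we expand the ratio in \eqref{eq:model} as a branching continued fraction.

For $T\subseteq J$ and integers $N,N'\ge|T|$, put
\[
\phi_T^{N,N'}(\tau)=\sum_{r=0}^{|T|}(-1)^r(N-r)!\,(N'-r)!\,e_r\big((s_a^2)_{a\in T}\big)\,\tau^r .
\]
A \emph{configuration} $\cc$ consists of integers $d\ge1$ and $d'\ge0$ and, for each $j$, such a triple $(T_j,N_j,N_j')$ with $T_j\subseteq J_j$, $N_j\ge d-1$ and $N_j'\ge d'$.
Call $j$ \emph{active} if $N_j\ge d$.
Let $\phi_j$ be the polynomial of the $j$th triple, evaluated at $\tau=tt'$, and write
\[
\langle u\rangle_j=[t^dt'^{d'}]\;u\,e^{x(t+t')}\prod_{i\ne j}\phi_i .
\]
Define $H=\langle\phi_j\rangle_j$ and $g=\langle t\phi_j\rangle_j$, which do not depend on $j$, and $h_j=\langle\tau\partial_\tau\phi_j\rangle_j$.
The polynomial $g$ is positive for large $x$, and we set $\omega_j=h_j/g$.
Applying $t\partial_t$ inside the coefficient gives
\begin{equation}\label{eq:euler2}
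d\,H/g=x+\omega_1+\dots+\omega_m .
\end{equation}

\begin{lemma}\label{lem:tree}
For each configuration and each active $j$ there are a real vector space, a nonzero linear functional $\ell$ on it, and a quadratic form $\qq_{x,s}$ depending linearly on $(x,s)$, such that:
\begin{enumerate}
\item[(i)] $\qq_{1,0}$ is positive semidefinite, and positive definite on $\ker\ell$;
\item[(ii)] $x_j\ell^2+\qq_{x,s}\ge0$ whenever $x=x_1+\dots+x_m$ with $x_i\ge\max_{a\in J_i}|s_a|$ for all $i$;
\item[(iii)] for fixed $s$ and large $x$, the minimum of $\qq_{x,s}$ on $\{\ell=1\}$ is $\omega_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $d+d'$.
If $d'=0$, then $\omega_j=0$ and we take $\qq=0$ on a line.
Let $d'\ge1$ and write $(T,N,N')$ for the $j$th triple.
Extend $T$ to a set $\bar T$ of size $N$ by adding dummy indices with $s_a=0$.

There are two kinds of smaller configuration.
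For $a\in T$, form $\cc_a$ by replacing the $j$th triple with $(T-a,N-1,N'-1)$ and $d$ with $d-1$, and then exchanging all primed and unprimed integers.
For $d\ge2$ and a pair $\{a,b\}\subseteq\bar T$ that meets $T$, form $\cc_{ab}$ by replacing the $j$th triple with $(T-a-b,N-2,N'-1)$ and $(d,d')$ with $(d-1,d'-1)$.
Put
\[
u_a=\big\langle t\,\phi_{T-a}^{N-1,N'}\big\rangle_j\quad(a\in\bar T)
\AND
z_a=\big\langle\tau\,\phi_{T-a}^{N-1,N'-1}\big\rangle_j\quad(a\in T),
\]
with $z_a=0$ for dummy indices.
The identities for elementary symmetric polynomials used in Lemma~\ref{lem:match}, together with $\phi_T^{N+1,N'}=(N+1-\tau\partial_\tau)\phi_T^{N,N'}$ and its analogue for $N'$, give
\begin{gather*}
\sum_{a\in\bar T}u_a=g,\qquad \sum_as_a^2z_a=-h_j,\qquad z_a=g(\cc_a),\qquad u_a=N'H(\cc_a)-h_j(\cc_a),\\
u_a-u_b=(s_a^2-s_b^2)\,g(\cc_{ab}),\qquad
s_a^2z_a-s_b^2z_b=(s_a^2-s_b^2)\big((N-1)H(\cc_{ab})-h_j(\cc_{ab})\big),
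\end{gather*}
wherever $\cc_a$ and $\cc_{ab}$ are defined.
The first of these uses $d\le N$.
By \eqref{eq:euler2},
\begin{equation}\label{eq:cond}
u_a=C_az_a\AND s_a^2z_a-s_b^2z_b=C_{ab}(u_a-u_b),
\end{equation}
where $C_a$ and $C_{ab}$ are the values of
\[
C=\kappa x+\kappa\sum_{i\ne j}\omega_i+(\kappa-1)\,\omega_j
\]
at $\cc_a$ with $\kappa=N'/d'$, and at $\cc_{ab}$ with $\kappa=(N-1)/(d-1)$.

In both smaller configurations $\kappa\ge1$, every $i\ne j$ is active, and $j$ is active if $\kappa>1$.
So induction provides a form $\qq_i$ for each $\omega_i$ that appears in $C$.
On tuples of vectors that share a common value of $\ell$, put
\[
\hat\qq=\kappa x\ell^2+\kappa\sum_{i\ne j}\qq_i+(\kappa-1)\,\qq_j .
\]
Then $\hat\qq_{1,0}$ is positive definite, $\hat\qq\ge x_j\ell^2$ in the situation of (ii), and the minimum of $\hat\qq$ on $\{\ell=1\}$ is $C$ for large $x$.
For a pair of dummy indices we have $u_a=u_b$, so \eqref{eq:cond} holds with $C_{ab}=x$, and we use $\hat\qq=x\ell^2$ on a line.

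Our space consists of the tuples $\big((U_a)_{a\in\bar T},(\xi_a)_{a\in T},(\xi_{ab})_{a<b}\big)$.
Here $U_a\in\R$, the vectors $\xi_a$ and $\xi_{ab}$ lie in the spaces of the forms $\hat\qq_a$ and $\hat\qq_{ab}$ just built, and we require $\ell(\xi_{ab})=U_a-U_b$.
If $d=1$, we omit the $\xi_{ab}$ and require all $U_a$ to be equal.
Set $\ell=\sum_aU_a$ and
\[
\qq=N\sum_{a\in T}\big(2s_aU_a\,\ell(\xi_a)+\hat\qq_a(\xi_a)\big)+\sum_{a<b}\hat\qq_{ab}(\xi_{ab}).
\]
Property (i) is immediate.
Property (ii) follows from
\[
x_j\ell^2+\qq\ge N\sum_{a\in T}\big(x_jU_a^2+2s_aU_a\,\ell(\xi_a)+x_j\,\ell(\xi_a)^2\big)\ge0 .
\]
For (iii), minimizing over the $\xi$ leaves
\[
-N\sum_{a\in T}\frac{s_a^2U_a^2}{C_a}+\sum_{a<b}C_{ab}(U_a-U_b)^2 .
\]
If $d\ge2$, then by \eqref{eq:cond} half of its $a$th partial derivative at $U=u$ is
\[
-Ns_a^2z_a+\sum_{b\in\bar T}(s_a^2z_a-s_b^2z_b)=h_j .
\]
So $u/g$ is a critical point on $\{\ell=1\}$, with value $h_j/g$.
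By (i) it is the minimum for large $x$.
If $d=1$, the second sum is absent and all $u_a$ equal $g/N$.
Then $u/g$ is the only admissible point, and the value there is $-\sum_as_a^2z_a/g=h_j/g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sing}]
Take $(d,d')=(n,n')$ and the triples $(J_j,n,n')$, so that every $j$ is active.
On tuples with a common value of $\ell$, consider the form $x\ell^2+\sum_j\qq_j$.
Its coefficient of $x$ is positive definite, and we use it as the inner product.
The form is then $xI+W(s)$ with $W(s)=\sum_as_aW_a$ symmetric, and $\ell=\langle v_0,\cdot\rangle$ for some $v_0$.
Its minimum on $\{\ell=1\}$ is the reciprocal of $v_0^\trans(xI+W(s))^{-1}v_0$.
Let $p$ be the rectangular convolution of matrices with singular values $|s_a|$.
By Lemma~\ref{lem:tree}, \eqref{eq:euler2} and \eqref{eq:rect},
\[
v_0^\trans\big(xI+W(s)\big)^{-1}v_0=\frac{g}{nH}=\frac{x\,p'(x^2)}{n\,p(x^2)} .
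\]
Expanding at infinity shows that $v_0$ is a unit vector and that $W(s)^2$ models $p$ at $v_0$.
Property (ii), applied to $s$ and $-s$, gives $\|W(s)\|\le\sum_j\max_{a\in J_j}|s_a|$.

For $A\in\MM_{n,n'}$ let $\hat A=\left[\begin{smallmatrix}0&A\\A^\trans&0\end{smallmatrix}\right]$, and set
\[
\Phi_j(A)=\sum_{a\in J_j}W_a\otimes\hat A^{(a)}\AND v=v_0\otimes\epsilon .
\]
Here $\epsilon$ is the tensor from Section~\ref{sec:herm}, with each $\R^n$ viewed inside $\R^n\oplus\R^{n'}$.
The operators $\hat A_j^{(a)}$ ($a\in J_j$, $1\le j\le m$) commute.
On the joint eigenspace with eigenvalues $s$, the sum $\sum_j\Phi_j(A_j)$ acts as $W(s)$, which gives the norm bound.
Since $\hat A^2$ acts on $\R^n$ as $AA^\trans$, the vector $\epsilon$ has components only in those joint eigenspaces where $(s_a^2)_{a\in J_j}$ lists the eigenvalues of $A_jA_j^\trans$ for each $j$.
Each of these contributes the root distribution of $p$.
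\end{proof}

\section{Generalized singular values}\label{sec:gsv}

In the previous sections one model served all inputs.
Here there is a single input for which no model exists.

\begin{theorem}\label{thm:gsv}
There are an integer $k$ and matrices $M,N\in\MM_{36,k}$, cut into $36$ blocks of one row each, with the following property.
For $p=p_{M,N}$, there are no positive semidefinite Hermitian matrices $L_1,\dots,L_{36}$ (of any size) and vector $v$ such that
\begin{equation}\label{eq:gsvmodel}
v^*\Big(xI+\sum_iy_iL_i\Big)^{-1}v=\frac{\partial_xp(x,y)}{k\,p(x,y)} .
\end{equation}
In particular, no positive power of $p$ equals $\mydet{xI+\sum_iy_iL_i}$ with Hermitian $L_i$.
\end{theorem}

\subsection{Three random signs}

The obstruction is visible in a much smaller average.
Let $V=\{1,1',2,2',3,3',4,4'\}$ and let $X$ be a real symmetric matrix of variables indexed by $V$.
Let $\Sigma$ be the random symmetric matrix with independent uniform signs in the positions $\{1,1'\},\{2,2'\},\{3,3'\}$ and zeros elsewhere.
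Write $\partial_a$ for the derivative in $X_{aa}$, and put
\[
R(X)=\E\,\mydet{X+\Sigma}
\AND
\mathcal D=\partial_4R\;\partial_{4'}R-R\;\partial_4\partial_{4'}R .
\]

\begin{lemma}\label{lem:sos}
$\mathcal D$ is not a sum of squares of real polynomials.
\end{lemma}
\begin{proof}
Suppose that it is, and let $f^2$ be one of the squares.
For a perfect matching $\pi$ of $V$, let $f_\pi$ be the coefficient of $\prod_{ab\in\pi}X_{ab}$ in $f$.

Along any line with rank one direction $uu^\trans$, the polynomial $R$ and its derivatives are affine.
So $\mathcal D$ is at most quadratic there, and $f$ is affine.
For distinct $a,b,c,e$, the coefficient of $u_au_bu_cu_e$ in the second derivative gives $(\partial_{ab}\partial_{ce}+\partial_{ac}\partial_{be}+\partial_{ae}\partial_{bc})f=0$.
Hence
\begin{equation}\label{eq:three}
f_{\pi_1}+f_{\pi_2}+f_{\pi_3}=0
\end{equation}
whenever $\pi_1,\pi_2,\pi_3$ pair some four points in the three possible ways and agree elsewhere.

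Next, restrict to matrices $X$ supported on the diagonal and on $\pi$.
The edges of $\pi$ together with $11',22',33'$ form a path from $4$ to $4'$ and some cycles (a doubled edge counts as a cycle).
Call $\pi$ \emph{connected} if there are no cycles.
Now $R$ is a tridiagonal determinant times a factor $R_0$ coming from the cycles.
The Desnanot--Jacobi identity gives $\mathcal D=(\Pi R_0)^2$, where $\Pi$ is the product of the variables $X_{ab}$ on the edges of $\pi$ in the path.
The factor $R_0$ is affine in each diagonal variable of the cycles, and the product of these variables has coefficient $1$.
It is also even in each off-diagonal variable, because terms that go around a cycle contain a sign to the first power.

Since $|f|\le|\Pi R_0|$ and $\Pi R_0$ is affine in each diagonal variable, $f/(\Pi R_0)$ does not depend on the diagonal variables.
Comparing top coefficients in them shows that $f/R_0$ is a polynomial.
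It is bounded by the monomial $|\Pi|$, so $f$ is a constant multiple of $\Pi R_0$.
It follows that $f_\pi=0$ unless $\pi$ is connected.
It also follows that for connected $\pi$ the numbers $f_\pi^2$ add up to $1$ over all the squares.

On the other hand, we can show that $f_\pi=0$ for connected $\pi$ as well.
Apply \eqref{eq:three} to the two edges at $i$ and $i'$.
One of the three matchings contains $ii'$ and is not connected, so exchanging $i$ with $i'$ changes the sign of $f_\pi$.
For an ordering $(i,j,k,l)$ of $1,2,3,4$, let $h(ijkl)$ be the value of $f_\pi$ at the connected matching $\{i'j,\,j'k,\,k'l,\,l'i\}$.
Then $h$ is invariant under cyclic shifts.
Apply \eqref{eq:three} to the edges $i'j$ and $k'l$.
The matching containing $i'l$ and $k'j$ is not connected.
The one containing $i'k'$ and $jl$ has value $h(ikjl)$, as we see by exchanging both $j$ with $j'$ and $k$ with $k'$.
So $h(ijkl)=-h(ikjl)$, and by cyclic invariance every adjacent transposition changes the sign of $h$.
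A cyclic shift is a product of three adjacent transpositions, so $h=0$.
This holds for every square, which is a contradiction.
\end{proof}

\subsection{Returning to the convolution}

We use two standard facts.
Sums of squares of bounded degree form a closed cone.
Also, a polynomial that is a sum of squares of real Laurent polynomials is a sum of squares of polynomials, since the lowest powers of a variable cannot cancel.

\begin{proof}[Proof of Theorem~\ref{thm:gsv}]
Index the $36$ rows by the $8$ elements of $V$ and the $28$ pairs $e\subseteq V$.
Suppose that \eqref{eq:gsvmodel} can be satisfied for all $k$, $M$ and $N$.
We will deduce that $\mathcal D$ is a sum of squares.

Write $L=xI+\sum_iy_iL_i$.
For fixed real $y$, the vector $L^{-1}v$ has only simple poles in $x$, and by \eqref{eq:gsvmodel} they lie at roots of $p$.
So $pL^{-1}v$ equals the polynomial part of its expansion at $x=\infty$, which is a polynomial in $(x,y)$.
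Differentiating \eqref{eq:gsvmodel} shows that
\[
-p^2\,\partial_{y_4}\big(\partial_xp/p\big)=k\,\big|L_4^{1/2}\,pL^{-1}v\big|^2
\]
is a sum of squares.
Set $x=1$ and let $\mathcal E$ denote the Euler operator in the remaining variables.
By homogeneity $\partial_xp=kp-\mathcal Ep$ there, so
\begin{equation}\label{eq:wr}
p^2\,\partial_{y_4}(\mathcal Ep/p)\quad\text{is a sum of squares.}
\end{equation}

Fix real positive semidefinite $36\times36$ matrices $G$ and $G'$.
Choose $M$ and $N$, supported on the first $36$ columns, with $MM^\trans=G$ and $NN^\trans=G'$.
Let $S$ be the diagonal matrix of the signs $R_i$ in \eqref{eq:gsv}.
Then $p(1,y)=\E\,\mydet{I+\operatorname{diag}(y)ZZ^\trans}$ with $Z=M+SNQ$.
As $k\to\infty$, the matrices $M$ and $NQ$ occupy disjoint columns with probability tending to one, while $ZZ^\trans$ stays bounded.
Hence \eqref{eq:wr} also holds for the limit polynomial $\E\,\mydet{I+\operatorname{diag}(y)(G+SG'S)}$.
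Substituting $y_i=1/z_i$, we find that
\[
q^2\,\partial_{z_4}(\mathcal Eq/q)\quad\text{is a sum of squares, where}\quad q(z)=\E\,\mydet{\operatorname{diag}(z)+G+SG'S}.
\]
Adding $\lambda>0$ to $G_{4'4'}$ translates $z_{4'}$.
Undoing this translation shows that $q^2\,\partial_{z_4}\big((\mathcal Eq-\lambda\,\partial_{z_{4'}}q)/q\big)$ is a sum of squares.
Dividing by $\lambda$ and letting $\lambda\to\infty$, we conclude that
\begin{equation}\label{eq:ray}
\partial_{z_4}q\;\partial_{z_{4'}}q-q\;\partial_{z_4}\partial_{z_{4'}}q\quad\text{is a sum of squares.}
\end{equation}
This statement is invariant under translations of $z$, so it holds for all real symmetric $G$ and $G'$.

Now let $G'$ have ones in the positions $\{i,i'\}$ for $i=1,2,3$, and let $G$ have ones in the positions $\{a,e\}$ with $a\in e$.
All other entries are zero.
Let $1_e\in\R^V$ be the indicator vector of $e$.
Taking a Schur complement gives
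\[
q=R(X)\prod_ez_e,\qquad\text{where}\quad X=\operatorname{diag}(z_a)_{a\in V}-\sum_ez_e^{-1}\,1_e1_e^\trans .
\]
The quantities $z_a$ and $z_e^{-1}$ are linear coordinates for $X$.
So \eqref{eq:ray} makes $\mathcal D$ a sum of squares, contradicting Lemma~\ref{lem:sos}.

For the last statement, suppose that a power of $p$ equals $\mydet{xI+\sum_iy_iL_i}$.
With all $y_j$ other than $y_i$ set to zero, $p=x^{k-1}(x+cy_i)$ for some $c\ge0$, so each $L_i$ is positive semidefinite.
The logarithmic derivative in $x$ gives \eqref{eq:gsvmodel} with the normalized trace in place of $v$.
That trace is given by a vector once each $L_i$ is replaced with $L_i\otimes I$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Marcus observed that the generalized singular value process behaves unlike the other two, in that its points do not determine their own evolution.
The results above separate the three convolutions along the same line.
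We close with what they leave open.

\subsection{Operator models}

We have not tried to make $D$ small, and our $D$ is at least exponential in $nm$.
We do not know whether the state in Theorem~\ref{thm:main} can be chosen so that other expressions, such as commutators or longer products, also follow their expected characteristic polynomials.
For singular values one would like $\Phi_j(A)=U_j(A\otimes I)V_j$ with orthogonal $U_j$ and $V_j$.
Theorem~\ref{thm:sing} does not give this, and an analogue of Lemma~\ref{lem:weights} seems to be needed.

\subsection{Generalized singular values}

Theorem~\ref{thm:gsv} gives no explicit value of $k$, and $36$ is unlikely to be the smallest number of blocks.
It says nothing about two blocks, where the polynomial has three variables and lies in the range of \cite{hv}.
It also concerns the convolution of two fixed matrices.
Whether a model exists when the second summand is the independent noise of \cite{ffpp}, with many blocks, is not settled here.

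\end{document}
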